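# Long Tandems Match a Trusted Curator in Decentralized Detection with Per-Node Robust Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors arranged in a tree help a fusion center detect a public hypothesis. The messages received by each node must have information privacy for every private hypothesis in the contamination class of Sun and Tay. The observations are conditionally i.i.d., have full support on a finite alphabet, and identify the public hypothesis. Nodes share no secrets and do not collude. We prove that, at every privacy budget, a long tandem with nine-letter messages approaches the least Bayes error of a trusted curator holding all the observations. This error is the value of a linear program, and it is zero from an explicit threshold budget onward. Strictly above the threshold, and with unrestricted message alphabets, the optimal error of every tree of height $d$ is $\exp(-\Theta(\sqrt d))$, however many sensors it has. If the public hypothesis is uniform and independent of the nominal private hypothesis, then at every budget a sequence of trees approaches the curator's error if and only if its heights tend to infinity.

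## I. Introduction

A sensor network deployed to detect one phenomenon usually collects evidence about others. A trusted curator could gather the raw observations, infer the public hypothesis $H$, and release only as much as a privacy budget allows. A basic question in privacy-aware detection is how much accuracy is lost when no such curator exists.

Sun and Tay [1] study sensors that report directly to the fusion center. They require information privacy for a nominal private hypothesis $G^\circ$ and for all hypotheses in an uncertainty set around it. They observe that leakage accumulates when many sensors use the same informative mapping, so for large networks they replace the fixed budget by a leakage rate. They leave tandem and tree networks as a direction for future work.

In this paper, we keep the budget fixed and vary the architecture. We impose the constraint of [1] at the fusion center and also at every relay, so that no relay can serve as a curator. This is demanding. The constraint applies to every message value, however rare, and the uncertainty set allows an arbitrary joint distribution of all observations as a contaminant. We show that it nevertheless costs nothing in the limit of a long tandem.

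### A. Related Work

Information privacy is due to Calmon and Fawaz [2] and was applied to parallel sensor networks in [3]. The robust version in [1] uses Huber's contamination classes [4]. That paper gives error bounds and a person-by-person design algorithm. Kurri *et al.* [5] show that parallel clients cannot in general reveal the class of a distribution while hiding the distribution itself, and they overcome this with a shared secret key. We use no key. Li and Oechtering [6] study decision rules for a tandem with an eavesdropper.

Without privacy, trees of bounded height can match the error exponent of the parallel network [7], whereas the error of a one-bit tandem decays subexponentially [8]. The latter bound comes from the size of the messages. Our lower bound comes from privacy and holds for messages of any size. Cover [9] and Koplowitz [10] showed that four and three time-varying memory states, respectively, suffice for consistent binary testing. Our Lemma 2 adapts their pattern-matching tests.

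Protecting each intermediate state of a computation is the idea behind pan-privacy [11], [12]. That notion requires differential privacy of one state jointly with the output. Ours concerns a hypothesis that affects all observations, and it treats each node separately. We borrow from [11] the device of starting a counter at a uniformly random position. We also use randomized response [13].

### B. Our Contributions

We assume conditionally i.i.d. finite observations with full support, an identifiable public hypothesis, positive contamination, and non-colluding nodes.

1. We express the curator's limiting error $P^*$ as a linear program. At every budget, tandems with nine-letter messages approach $P^*$ (Theorem 1).
2. For budgets strictly above the threshold at which $P^*$ vanishes, we determine the optimal error of every tree up to constants in the exponent. It is $\exp(-\Theta(\sqrt d))$, where $d$ is the height (Theorem 2).
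3. If $H$ is uniform and independent of $G^\circ$, we show at every budget that height tending to infinity is necessary and sufficient for approaching $P^*$ (Theorem 3 and Corollary 1).

Section II gives the model, Section III states the error bounds, and Section IV constructs the privacy mappings. Section V concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural. For a vector $u$, $\min u$ and $\max u$ are its extreme entries, and a scalar added to a vector is added to each entry. We write $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$. Total variation distance and relative entropy are $\mathrm{TV}$ and $\mathrm{KL}$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use Hoeffding's inequality: a sum of $n$ independent signs exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/(2n)}$.

## II. Problem Formulation

The pair $(H,G^\circ)$ takes each value $\theta=(h,g)\in\{0,1\}^2$ with probability $p(h,g)>0$. We write $p(h\mid g)=\mathbb P(H=h\mid G^\circ=g)$. Given $\theta$, the observations $X=(X_1,\dots,X_s)$ are i.i.d. with distribution $P_\theta$ on a finite set $\mathcal X$, and $\mathbb E_\theta$ denotes the corresponding expectation. Throughout,
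$$P_\theta(x)\ge\alpha>0\ \text{ for all }\theta,x,\qquad P_{0g}\ne P_{1g'}\ \text{ for all }g,g'. \tag{1}$$

The network is a rooted tree $T$. The root is the fusion center, which has no observation and outputs a decision $\hat H$. Every other node is a sensor. It applies a randomized privacy mapping to its observation and its children's messages, and sends the result to its parent. Nodes randomize independently, and message alphabets are finite but otherwise unrestricted.

The *view* of a node is the tuple of messages it receives. The *height* of $T$ is the largest number of links from a sensor to the root. The parallel network has height $1$, and the tandem has height $s$.

### A. Uncertainty Set

Fix $\delta\in(0,1)$ and $\epsilon>0$.

**Definition 1** ([1]). The uncertainty set $\mathcal G$ consists of all binary hypotheses $G$, with any nondegenerate prior, such that
$$p_{X\mid G}(\mathbf x\mid g)=(1-\delta)p_{X\mid G^\circ}(\mathbf x\mid g)+\delta f_g(\mathbf x)$$
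for some distributions $f_0,f_1$ on $\mathcal X^s$.

### B. Information Privacy and the Optimization Problem

**Definition 2.** A variable $V$ generated from $X$ by a kernel $q(v\mid\mathbf x)$ is *private* if
$$e^{-\epsilon}p_V(v)\le p_{V\mid G}(v\mid g)\le e^{\epsilon}p_V(v)$$
for all $G\in\mathcal G$ and all $g,v$. Here $p_V=\sum_g p_G(g)p_{V\mid G}(\cdot\mid g)$. A design on $T$ is *admissible* if the view of every node is private.

Let $P_e(T)$ be the infimum of the nominal error $\mathbb P(\hat H\ne H)$ over admissible designs. At height $1$, this is the problem of [1] with unrestricted message alphabets.

*Remark 1.* The constraint concerns what a node receives, not what it observes itself. It gives no guarantee against a party that sees the views of several nodes.

**Lemma 1.** *$V$ is private if and only if, for all $v$ and $g$,*
$$(1-\delta)p_{V\mid G^\circ}(v\mid g)+\delta\max_{\mathbf x}q(v\mid\mathbf x)\le e^\epsilon\Big[(1-\delta)p_{V\mid G^\circ}(v\mid 1-g)+\delta\min_{\mathbf x}q(v\mid\mathbf x)\Big]. \tag{2}$$
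*Every randomized function of a private variable is private.*

*Proof.* Privacy is equivalent to $p_{V\mid G}(v\mid g)\le e^\epsilon p_{V\mid G}(v\mid1-g)$ for all $G,g,v$. Necessity follows by letting $p_G(g)\to0$. Sufficiency holds because $p_V(v)$ lies between the two conditional probabilities. These inequalities are preserved by any further kernel. The worst $f_0,f_1$ are point masses, which gives (2). ∎

## III. Error Bounds

### A. The Trusted Curator

For a vector $u=(u_{hg})$, let $\bar u_g=\sum_h p(h\mid g)u_{hg}$ and define the *privacy margin*
$$D(u)=\min_g\Big\{e^\epsilon\big[(1-\delta)\bar u_{1-g}+\delta\min u\big]-(1-\delta)\bar u_g-\delta\max u\Big\}.$$
The function $D$ is concave and piecewise linear. Let $\mathcal W$ be the set of $w\in[0,1]^4$ with $w_\theta=w_{\theta'}$ whenever $P_\theta=P_{\theta'}$. Put
$$E(w)=\sum_g\big[p(0,g)w_{0g}+p(1,g)(1-w_{1g})\big],$$
and consider the linear program
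$$P^*=\min\{E(w):\ w\in\mathcal W,\ D(w)\ge0,\ D(1-w)\ge0\}. \tag{3}$$

**Proposition 1.** *Every decision computed from a private variable has error at least $P^*$. We have $P^*=0$ if and only if*
$$\epsilon\ge\epsilon^*:=\max_{h,g}\log\frac{(1-\delta)p(h\mid g)+\delta}{(1-\delta)p(h\mid1-g)}.$$
*If $H$ is uniform and independent of $G^\circ$, then*
$$\epsilon^*=\log\frac{1+\delta}{1-\delta},\qquad P^*=\frac12\max\Big\{0,\ 1-\frac{\tanh(\epsilon/2)}{\delta}\Big\}.$$

*Proof.* Let $\varphi(\mathbf x)=\mathbb P(\hat H=1\mid X=\mathbf x)$ and $w_\theta=\mathbb E_\theta\varphi(X)$. The error is $E(w)$. Since $\min\varphi\le\min w$ and $\max w\le\max\varphi$, applying (2) to both values of $\hat H$ gives
$$\min\{D(w),D(1-w)\}\ge\delta(\max\varphi-\max w)\ge0. \tag{4}$$
Thus $w$ is feasible in (3).

The only vector with zero error is $w^\circ_{hg}=h$. It is feasible exactly when $\epsilon\ge\epsilon^*$.

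For the last claim, let $\Delta=\max w-\min w$. Adding the two constraints in (3) for the same $g$ gives $1+\delta\Delta\le e^\epsilon(1-\delta\Delta)$. Hence $\Delta\le\min\{1,\tanh(\epsilon/2)/\delta\}$. Also $E(w)\ge(1-\Delta)/2$. For each such $\Delta$, the vector $w_{hg}=(1+(2h-1)\Delta)/2$ is feasible and gives equality. ∎

The bound covers every network, and also a curator who sees all of $X$ and is constrained only in what it releases. Tandems attain it.

**Theorem 1.** *For every $\epsilon>0$ and $\delta\in(0,1)$, there are admissible designs for the tandems of $s$ sensors, using nine message letters, whose error tends to $P^*$ as $s\to\infty$.*

*Proof.* See Appendix A. ∎

### B. The Role of Height

A tree of height $d$ can run any design for a tandem of $d$ sensors along a longest path, with all other sensors sending constants. Above the threshold, the other sensors can improve only the constant in the exponent.

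**Theorem 2.** *Let $T$ be any tree of height $d$.*

*(i) For every $\epsilon>0$, with $C=e^\epsilon/\delta$ and $k=\lceil\sqrt d\,\rceil$,*
$$P_e(T)\ge\frac{\alpha\min_{h,g}p(h,g)}{(k+2)\,C^3}\Big(\frac{\alpha}{C^2}\Big)^{k}.$$

*(ii) If $\epsilon>\epsilon^*$, there are $c,d_0>0$, not depending on $T$, such that $P_e(T)\le e^{-c\sqrt d}$ whenever $d\ge d_0$. Messages with $O(\sqrt d)$ letters suffice.*

*Proof.* See Appendices B and C. ∎

Part (i) keeps trees of bounded height away from $P^*$ whenever $P^*=0$. The next result does so for small budgets, provided that the curator does better than guessing from the prior.

**Theorem 3.** *Let $p_*=\min_{h,g}p(h\mid g)$. Suppose that $P^*<\min_h p_H(h)$ and*
$$(e^\epsilon-1)(1-\delta)(1-p_*)<\delta. \tag{5}$$
*Then for each $d$, the infimum of $P_e(T)$ over trees of height at most $d$ is strictly larger than $P^*$.*

*Proof.* See Appendix D. ∎

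**Corollary 1.** *Suppose that $\epsilon\ge\epsilon^*$, or that $H$ is uniform and independent of $G^\circ$. Then a sequence of trees satisfies $P_e(T_n)\to P^*$ if and only if their heights tend to infinity.*

*Proof.* Sufficiency follows from Theorem 1 and Proposition 1. For $\epsilon\ge\epsilon^*$, necessity follows from Theorem 2(i). In the uniform independent case, $P^*<1/2$ and (5) is equivalent to $\epsilon<\epsilon^*$, so Theorem 3 covers the remaining budgets. ∎

## IV. Privacy Mapping Design

### A. Arbitrary budgets

We start from a test that ignores privacy.

**Lemma 2.** *Let $w\in\mathcal W$ and $\eta>0$. There are row-stochastic matrices $M_1(x),\dots,M_m(x)$, $x\in\mathcal X$, indexed by $\{0,1,*\}$, and a vector $\mathbf f\in[\min w,\max w]^3$, such that*
$$F(x_1,\dots,x_m)=\big(M_m(x_m)\cdots M_1(x_1)\mathbf f\big)(0)$$
*satisfies $|\mathbb E_\theta F-w_\theta|\le\eta$ for all $\theta$.*

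*Proof.* See Appendix A. ∎

The matrices describe a three-state automaton whose state need not be private. We therefore do not transmit its state. We encode the partial products $M_i\cdots M_1\mathbf f$ in the *probabilities* of the message letters, as a small perturbation of an average of completed tests.

Let $\mathbf f_1=\mathbf f$, $\mathbf f_0=1-\mathbf f$, $F_1=F$ and $F_0=1-F$. A *round* consists of $N$ blocks of $m$ sensors. For $b\in\{0,1\}$, let $c_b^0=1/2$. If block $j$ observes $x_1,\dots,x_m$, define
$$c_b^j=(1-\eta)c_b^{j-1}+\eta F_b(x_1,\dots,x_m),$$
$$v_b^{j,i}=(1-\eta)c_b^{j-1}+\eta\,M_i(x_i)\cdots M_1(x_1)\mathbf f_b\in[0,1]^3,\qquad 0\le i\le m.$$
Then $c_0^j+c_1^j=1$ and $c_b^j=v_b^{j,m}(0)$. Moreover,
$$v_b^{j,0}=(1-\eta)c_b^{j-1}+\eta\,(c_0^{j-1}+c_1^{j-1})\mathbf f_b,\qquad v_b^{j,i}=M_i(x_i)v_b^{j,i-1}. \tag{6}$$

Each update in (6) acts on the six numbers $v_b(y)$ by a nonnegative matrix with column sums at most $3$. Assign both updates to the first sensor of a block, and the second update to each other sensor. Sensor $t$ then has a nonnegative $6\times6$ matrix $B_t(X_t)$ with column sums at most $9$.

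The nine letters are six *working letters* $(b,y)$, two *final letters* $0$ and $1$, and a blank $\bot$. The first sensor of the tandem acts as if it had received $\bot$. Let $\rho=1-e^{-\epsilon}$.

**Design 1.**

1. If the first sensor of a round receives $\bot$, it treats it as $(0,0)$ with probability $\rho/2$, and as $(1,0)$ with probability $\rho/2$.
2. A sensor holding a working letter $z$ sends the working letter $z'$ with probability $B_t(X_t)_{z'z}/9$. With the remaining probability it sends $\bot$.
3. The last sensor of a round replaces an outgoing $(b,0)$ by the final letter $b$, and any other working letter by $\bot$.
4. In all other cases, and after the last complete round, the letter is forwarded. The fusion center decides $1$ exactly when it receives the final letter $1$.

### B. Budgets above the threshold

For the sharp rate, we first turn each block of observations into a weakly biased sign. Its nominal law depends only on $H$, and no input can bias it much more than the nominal distributions do.

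**Lemma 3.** *For each $\gamma\in(0,1/8]$, there are $m$, $\tau\in(0,1)$, and a procedure in which $m$ consecutive sensors pass along a register and the last one draws $Y\in\{-1,1\}$, such that:*

*(a) after $i<m$ sensors, the register takes each value in $\mathcal X^i$ with probability between $(1-\gamma)|\mathcal X|^{-i}$ and $(1+\gamma)|\mathcal X|^{-i}$, for every input;*

*(b) $|\mathbb E[Y\mid X=\mathbf x]|\le\tau$ for every $\mathbf x$;*

*(c) $\mathbb E_{hg}Y=(2h-1)\tau'$, where $\tau'=(1-\gamma)\tau$.*

*Proof.* Let $I_k$ indicate that the maximum likelihood estimate from $m$ observations is the $k$th of the distinct laws $P_\theta$. The matrix of expectations of the $I_k$ under these laws tends to the identity as $m\to\infty$. By (1), for large $m$ there is therefore a function $F=\sum_kc_kI_k$ with all $|c_k|\le1$ and $\mathbb E_{hg}F=(2h-1)(1-\gamma)$.

Each sensor appends its observation to the register $R$ with a small positive probability, and appends a uniform symbol otherwise. This gives (a). The channel matrix is invertible, and so is its $m$th tensor power. Hence some $\tilde F$ satisfies $\mathbb E[\tilde F(R)\mid\mathbf x]=F(\mathbf x)$ for all $\mathbf x$. Choose $\tau$ with $\tau\max|\tilde F|\le1$, and draw $Y$ with mean $\tau\tilde F(R)$. ∎

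A message is now a pair $(U,R)$. The last sensor of each block uses its sign to update $U$, and erases $R$. The state $U$ is a *guess* $+$ or $-$, a blank $\bot$, or an integer *position* in $[-a,a]$. It starts as a uniformly random guess. There are $2n$ rounds of $n$ blocks each. Put
$$\zeta=\gamma^2/4,\qquad a=\lceil(1+\zeta)\tau'n\rceil,\qquad r_i=\gamma\min\{1,2^{n-i}\}.$$

**Design 2.** Round $i$, with signs $Y_1,\dots,Y_n$, runs as follows.

1. A blank becomes *active*, and a guess becomes active with probability $r_i$. An active state is replaced by $\bot$ with probability $\gamma$, and by a uniform position otherwise.
2. At step $t=1,\dots,n$, a position moves by $Y_t$. If it leaves $[-a,a]$, it becomes $\bot$ when $t\le\zeta a$, and otherwise becomes the guess given by its sign. Guesses and blanks do not change.
3. After step $n$, a remaining position $y$ becomes the guess given by its sign if $|y|>2\zeta a$, and becomes $\bot$ otherwise.

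The fusion center decides $1$ exactly when it receives $+$.

*Remark 2.* The square root in Theorem 2 is due to robustness. If $\delta=0$ and $\epsilon>\epsilon^*$, let $U$ be the running sum of the signs. By Lemma 3(a) and (c), this satisfies (2) for small $\gamma$. Its error decays exponentially in the length of the tandem.

## V. Conclusion

For conditionally i.i.d. observations satisfying (1) and non-colluding nodes, a long tandem achieves the curator's trade-off between accuracy and robust information privacy. Strictly above the threshold budget, the height of a tree determines its optimal error up to constants in the exponent.

Several questions remain. Design 1 needs very long tandems, and we have not determined the best rate of convergence when $\epsilon\le\epsilon^*$. For general priors, we have not shown that growing height is necessary when $\epsilon<\epsilon^*$ and (5) fails. We also leave open what can be achieved against a bounded number of colluding nodes.

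## Appendix A: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $P^1,\dots,P^K$, $K\le4$, be the distinct laws. Write the value of $w$ at $P^k$ as $\min w+\pi_k(\max w-\min w)$ with $\pi_k\in[0,1]$. Set $\mathbf f(1)=\max w$ and $\mathbf f(0)=\mathbf f(*)=\min w$.

It suffices to find a time-varying automaton that starts in $0$ and, under each $P^j$, ends in $1$ with probability within $\eta$ of $\pi_j$. Numbering its steps backward gives the matrices, since the observations are i.i.d.

Choose words $a^k\in\mathcal X^\ell$ whose empirical distributions tend to $P^k$ as $\ell\to\infty$. For $j\ne k$,
$$\frac1\ell\log\frac{P^j(a^k)}{P^k(a^k)}\to-\mathrm{KL}(P^k\|P^j)<0.$$
Given $\xi\in(0,1)$, fix $\ell$ so that all the ratios $P^j(a^k)/P^k(a^k)$ with $j\ne k$ are at most $\xi$.

An *attempt* from $y\in\{0,1\}$ with word $a$ and probability $r$ lasts $\ell$ steps. If the automaton is in $y$ at the start, it begins, with probability $r$, to compare the observations with $a$. It stays in $*$ while they match and returns to $y$ at the first mismatch. It moves to $1-y$ if the whole word matches.

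For a small $\lambda>0$, a *cycle* makes two attempts with each word $a^k$. One is from $0$ with probability $\lambda\pi_k/P^k(a^k)$, and the other is from $1$ with probability $\lambda(1-\pi_k)/P^k(a^k)$. Under $P^j$, each attempt succeeds with probability at most $\lambda$. A cycle therefore moves $0$ to $1$, and $1$ to $0$, with respective probabilities
$$\lambda\big(\pi_j+O(\xi+\lambda)\big)\quad\text{and}\quad\lambda\big(1-\pi_j+O(\xi+\lambda)\big),$$
where the implied constants are absolute. Under repeated cycles, the probability of state $1$ converges to $\pi_j+O(\xi+\lambda)$. Choose $\xi$ small, then $\lambda$ small, then enough cycles. ∎

*Proof of Theorem 1.* Call a function $\varphi$ of the observations *$\gamma$-close* to a vector $u$ if
$$|\mathbb E_\theta\varphi-u_\theta|\le\gamma\ \text{ for all }\theta,\qquad \min u-\gamma\le\varphi\le\max u+\gamma.$$
Closeness to $u$ is preserved by convex combinations. If $D(u)\ge(1+e^\epsilon)\gamma$, then (2) holds for any letter whose probability given $\mathbf x$ is a constant nonnegative multiple of $\varphi(\mathbf x)$.

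Let $w^*$ solve (3), fix $\xi\in(0,1)$, and put $w^1=(1-\xi)w^*+\xi/2$ and $w^0=1-w^1$. By concavity, $D(w^b)\ge\mu:=\xi(e^\epsilon-1)/2$. Choose $\eta\le\xi$ with $2\eta(1+e^\epsilon)\le\mu$, and $N$ with $(1-\eta)^N\le\xi$. Run Design 1 with Lemma 2 applied to $w^1$ and $\eta$. Define
$$u^{b,j}=\tfrac12(1-\eta)^j+\big(1-(1-\eta)^j\big)w^b.$$
Again by concavity, $D(u^{b,j})\ge\mu$.

Since $F_b$ takes values in $[\min w^b,\max w^b]$, the function $c_b^j$ is $\eta$-close to $u^{b,j}$. Each entry of $v_b^{j,i}$ differs from $c_b^{j-1}$ by at most $\eta$, so it is $2\eta$-close to $u^{b,j-1}$.

Suppose that $\bot$ enters round $r$ with a probability $a_r$ that does not depend on $\mathbf x$. This holds for $r=1$, with $a_1=1$. By (6), after sensor $t=(j-1)m+i$ of the round performs step 2, the letter $(b,y)$ has probability
$$a_r\,\rho\,9^{-t}\,v_b^{j,i}(y). \tag{7}$$
The round thus adds $a_r\rho\,9^{-Nm}c_b^N$ to the probability of the final letter $b$. Because $c_0^N+c_1^N=1$, we get $a_{r+1}=a_r(1-\rho\,9^{-Nm})$, which again does not depend on $\mathbf x$.

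We can now check (2) on every link.

- For a working letter, it follows from (7) and the closeness of $v_b^{j,i}(y)$ to $u^{b,j-1}$.
- The probability of the final letter $b$ is a constant multiple of a convex combination of copies of $c_b^N$, one from each completed round. This combination is $\eta$-close to $u^{b,N}$.
- During round $r$, the probability of $\bot$ lies in $[e^{-\epsilon}a_r,a_r]$ for every $\mathbf x$, which implies (2).

The design is therefore admissible. Since $a_r\to0$, the probability of deciding $1$ under $\theta$ tends to $\mathbb E_\theta c_1^N$, which is within $3\xi$ of $w^*_\theta$. The limiting error is at most $P^*+3\xi$. Letting $\xi\to0$ slowly with $s$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2(i)

Fix an admissible design. In this appendix, $Q_h$ denotes the law of any variable under $\theta=(h,0)$, and $\pi_h=p(h\mid0)$. For $g=1$, the right side of (2) is at most $e^\epsilon p_{V\mid G^\circ}(v\mid0)$. Hence, under *any* distribution of $X$, the law $\mu$ of a private variable satisfies
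$$\mu\le C(\pi_0Q_0+\pi_1Q_1). \tag{8}$$

Define the overlap $\omega(V)=\sum_v\min\{Q_0(v),Q_1(v)\}$. Processing cannot decrease it. If $V'$ and $V''$ are independent under both laws, then $\omega(V',V'')\ge\omega(V')\omega(V'')$.

*Step 1: The children of one node.* Split the children into two groups, with messages $V'$ and $V''$. We claim that
$$\omega(V')<1/C\quad\Longrightarrow\quad Q_h(v'')\le C\,Q_{1-h}(v'')\ \text{ for all }h,v''. \tag{9}$$
Indeed, some $v'$ has $Q_1(v')>CQ_0(v')$, since otherwise $\omega(V')\ge1/C$. Let the subtrees of the first group observe $P_{10}$, and those of the second observe $P_{00}$. By (8),
$$Q_1(v')Q_0(v'')\le C\max\{Q_0(v')Q_0(v''),\ Q_1(v')Q_1(v'')\}.$$
If $Q_0(v'')>0$, the first entry of the maximum is too small, so $Q_0(v'')\le CQ_1(v'')$. The other inequality is symmetric.

Next, if each child's message has overlap at least $1/C$, then the view has overlap at least $C^{-3}$. To see this, we may assume that the view has overlap below $1/C$. Order the children and take the shortest prefix with overlap below $1/C$. This prefix without its last child has overlap at least $1/C$. So does that last child, and by (9) so do the remaining children jointly. Multiplying gives the claim.

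*Step 2: Reduction to a path.* Starting at the root, move to a child whose message has overlap below $1/C$ for as long as one exists. Number the visited nodes from the bottom as $0,1,\dots,n$, where $n\le d$. Let $Z_t$ be the output of node $t$, so that $Z_n=\hat H$. Each $Z_t$ is private by Lemma 1.

By Step 1 and (1), $\omega(Z_0)\ge\alpha C^{-3}$. For $t\ge1$, node $t$ combines $Z_{t-1}$ with its other messages and its own observation, if it has one. By (9) and (1), these side inputs jointly have likelihood ratio between $1/\Lambda$ and $\Lambda$, where $\Lambda=C/\alpha$. Side inputs of different nodes depend on disjoint sets of sensors. The two transition kernels from $Z_{t-1}$ to $Z_t$ are therefore within a factor $\Lambda$ of each other.

*Step 3: A change-point recursion.* Let $A_h(t)$ be the probability that $\hat H\ne h$ when the subtree of node $t$ observes $P_{h0}$ and all other sensors observe $P_{1-h,0}$. Put $A(t)=\max_hA_h(t)$. Then $A(n)$ is the larger of the errors under $(0,0)$ and $(1,0)$.

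Let $t\le t'\le\min\{t+k,n\}$, and let $\mu$ be the law of $Z_{t'}$ in the experiment defining $A_0(t)$. By Step 2, $\mu\le\Lambda^kQ_0$. By (8), we can write $\mu=\mu_0+\mu_1$ with $0\le\mu_h\le C\pi_hQ_h$.

Let $W_h(z)$ be the probability of deciding $1$ given $Z_{t'}=z$, when the sensors outside the subtree of node $t'$ observe $P_{h0}$. Then
$$\begin{aligned}A_0(t)=\langle\mu,W_1\rangle&\le\langle\mu_0,W_1\rangle+\langle\mu_1,1-W_0\rangle+\langle\mu,W_0\rangle\\&\le C\pi_0A_0(t')+C\pi_1A_1(t')+\Lambda^kA_0(n).\end{aligned}$$
Together with the symmetric bound, this gives $A(t)\le CA(t')+\Lambda^kA(n)$. Since $n\le k^2$, applying it $k$ times yields
$$A(0)\le(k+1)(C\Lambda)^kA(n).$$

Finally, with $W_1$ defined at $t'=0$,
$$\alpha C^{-3}\le\omega(Z_0)\le\langle Q_0,W_1\rangle+\langle Q_1,1-W_1\rangle\le A(0)+A(n)\le(k+2)(C\Lambda)^kA(n).$$
The Bayes error is at least $A(n)\min_{h,g}p(h,g)$, which proves the bound. ∎

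## Appendix C: Proof of Theorem 2(ii)

Consider Design 2 at any stage. Let $K(u\mid\mathbf x)$ be the law of $U$ given $\mathbf x$. By Lemma 3(c), its law under $\theta=(h,g)$ does not depend on $g$, and we call it $K_h(u)$. We will show that, for large $n$,
$$K(u\mid\mathbf x)\le(1+O(\gamma))\big(K_0(u)+K_1(u)\big)\quad\text{for all }u,\mathbf x, \tag{10}$$
with an absolute implied constant.

*Step 1: Inequality (10) implies admissibility.* Given $\mathbf x$, the state and the current register are independent. Suppose the register has length $j$. By Lemma 3(a) and (10), the left side of (2) is at most
$$(1+O(\gamma))\,|\mathcal X|^{-j}\sum_h\big[(1-\delta)p(h\mid g)+\delta\big]K_h(u).$$
The right side is at least
$$(1-\gamma)\,|\mathcal X|^{-j}e^\epsilon\sum_h(1-\delta)p(h\mid1-g)K_h(u).$$
Since $\epsilon>\epsilon^*$, (2) holds once $\gamma$ is small enough. Fix such a $\gamma$.

*Step 2: Blanks and guesses.* Fix the signs of a round. At most $2\zeta a$ starting positions exit by time $\zeta a$, and at most $4\zeta a+1$ finish in $[-2\zeta a,2\zeta a]$. For large $n$, a uniform position therefore turns into $\bot$ with probability at most $4\zeta=\gamma^2$.

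Let $\nu_i$ be the probability, given $\mathbf x$, of becoming active in round $i$. Throughout that round, $\bot$ has probability between $\gamma\nu_i$ and $(\gamma+\gamma^2)\nu_i$. Hence $\nu_1=r_1$ and $r_{i+1}\le\nu_{i+1}\le r_{i+1}+2\gamma\nu_i$. As $r_i\le2r_{i+1}$ and $\gamma\le1/8$, induction gives
$$r_i\le\nu_i\le(1+8\gamma)r_i\quad\text{for every }\mathbf x. \tag{11}$$
This proves (10) for $\bot$.

The design is symmetric under a change of all signs. So for either guess $u$,
$$K_0(u)+K_1(u)=K_1(+)+K_1(-)\ge1-2\gamma,$$
by (11). This proves (10) for guesses.

*Step 3: Positions.* Consider a position $y\ge0$ after $t$ steps of round $i$. The case $y<0$ is symmetric, with $H=0$ in place of $H=1$. Let $S_j=Y_t+\dots+Y_{t-j+1}$. Tracing the path backward from $y$ gives
$$K(y\mid\mathbf x)=\frac{(1-\gamma)\nu_i}{2a+1}\,\psi(\mathbf x),\qquad\psi(\mathbf x)=\mathbb P\big(|y-S_j|\le a\text{ for all }j\le t\mid\mathbf x\big). \tag{12}$$

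Put $\ell=a-y+1$. For $\lambda\in(0,1)$, let $\sigma_\lambda$ be the probability that a walk with independent $\pm1$ steps of mean $\lambda$ does not hit $-\ell$ by time $t$. Given $\mathbf x$, the signs are independent with means at most $\tau$. A monotone coupling gives $\psi(\mathbf x)\le\sigma_\tau$. Under $H=1$, Hoeffding's inequality gives
$$\mathbb E_{1g}\psi\ge\sigma_{\tau'}-\mathbb P_{1g}\big(\max_{j\le t}S_j>a\big)\ge\sigma_{\tau'}-n\,e^{-(\zeta\tau')^2n/2}. \tag{13}$$

It remains to compare $\sigma_{\tau'}$ with $\sigma_\tau$. Let $\beta_\lambda=(1-\lambda)/(1+\lambda)$, and let $\chi_\lambda$ be the probability that the walk with mean $-\lambda$ hits $-\ell$ by time $t$. A path stopped on first hitting $-\ell$ has exactly $\ell$ more down steps than up steps. Therefore
$$\sigma_\lambda=1-\beta_\lambda^\ell\chi_\lambda.$$
In particular, $\sigma_\tau\ge1-\beta_\tau\ge\tau$. Since $\beta_{\tau'}\ge\beta_\tau$, factoring the geometric sums gives
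$$\frac{1-\beta_{\tau'}^\ell}{1-\beta_\tau^\ell}\ge\frac{1-\beta_{\tau'}}{1-\beta_\tau}\ge1-\gamma.$$
Using $\chi_{\tau'}\le\chi_\tau$, we obtain
$$\sigma_{\tau'}\ge(1-\chi_\tau)+\chi_\tau(1-\beta_{\tau'}^\ell)\ge(1-\gamma)\sigma_\tau.$$

For large $n$, the last term of (13) is at most $\gamma\tau$. Thus $\mathbb E_{1g}\psi\ge(1-2\gamma)\max_{\mathbf x}\psi(\mathbf x)$, uniformly in $t$ and $y$. With (11) and (12), this proves (10) for positions.

*Step 4: The error.* By symmetry, suppose $H=1$. The final state differs from $+$ only in the following cases.

- The state was never active. This has probability at most $(1-\gamma)^n$.
- The final state is $\bot$. By (11), this has probability at most $2^{-n}$.
- Some round produced the guess $-$. In that round, either $Y_1+\dots+Y_t<0$ for some $t>\zeta a$, or $Y_1+\dots+Y_n<(1-2\zeta)a$.

For large $n$, we have $(1-2\zeta)a\le(1-\zeta)\tau'n$. Hoeffding's inequality and a union bound show that the third case has probability $e^{-\Omega(n)}$.

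The design uses $2mn^2$ sensors and $O(n)$ letters. Take $n=\lfloor\sqrt{d/(2m)}\rfloor$, and let any remaining sensors on the path forward the result. ∎

## Appendix D: Proof of Theorem 3

*Step 1: Likelihood ratios are bounded.* Let $u\ge0$ satisfy $D(u)\ge0$. Taking $g$ with $\bar u_{1-g}\le\bar u_g$ gives
$$\delta\max u\le(e^\epsilon-1)(1-\delta)\min_g\bar u_g+e^\epsilon\delta\min u.$$
Also $\min_g\bar u_g\le(1-p_*)\max u+p_*\min u$. By (5), there is a constant $L>1$ such that $\max u\le L\min u$.

In particular, the vector $w^\circ_{hg}=h$ is infeasible, so $P^*>0$. By (2), the bound also applies to $u=(Q_\theta(v))_\theta$, where $Q_\theta$ is the law under $\theta$ of a private variable.

*Step 2: Few sensors matter.* Let $p_0=\min_hp_H(h)$. It suffices to consider admissible designs of height at most $d$ with error at most $(P^*+p_0)/2$. Define $\varphi$ and $w$ as in Proposition 1. Let $\theta$ maximize $w$ and let $\theta'$ minimize it. Since $E(w)\ge p_0(1-w_\theta+w_{\theta'})$,
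$$w_\theta-w_{\theta'}\ge\Delta:=\tfrac12(1-P^*/p_0)>0.$$

For each sensor $i$, let $\ell_i$ be the maximum minus the minimum of $\log(Q_\theta/Q_{\theta'})$ over the possible values of its message. The messages of siblings are conditionally independent, so their $\ell_i$ sum to at most $B:=2\log L$ by Step 1. The range of each log ratio contains $0$, so $\mathrm{TV}(Q_\theta,Q_{\theta'})\le\ell_i$. It follows that
$$\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\sum_z\big(Q_\theta(z)-Q_{\theta'}(z)\big)\log\frac{Q_\theta(z)}{Q_{\theta'}(z)}\le\ell_i^2.$$

Define *core* nodes level by level, starting with the root and $n_0=1$. Suppose there are at most $n_j$ core nodes at depth $j<d$, and put $\lambda_j=\Delta^2/(2dBn_j)$. A child $i$ of one of them is core if $\ell_i>\lambda_j$, and is *light* otherwise. There are then at most $n_{j+1}=Bn_j/\lambda_j$ core nodes at depth $j+1$. The number of core sensors is thus at most $N=n_1+\dots+n_d$, which does not depend on the tree or the design.

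The subtrees of the light sensors are disjoint and contain all non-core sensors. The relative entropy between the two joint laws of the light messages is at most $\sum_{j<d}n_jB\lambda_j=\Delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\Delta/2$.

*Step 3: Part of the budget is wasted.* Let $\varphi_\theta(\mathbf y)$ be the probability of deciding $1$ when the core observations are $\mathbf y$ and the others follow $P_\theta$. By Step 2, $|\varphi_\theta(\mathbf y)-\varphi_{\theta'}(\mathbf y)|\le\Delta/2$.

Some $\mathbf y$ has $\varphi_{\theta'}(\mathbf y)\le w_{\theta'}$, and hence $\varphi_\theta(\mathbf y)\le\max\varphi-\Delta/2$. This $\mathbf y$ has probability at least $\alpha^N$ under $\theta$. Averaging over the core observations gives
$$\max\varphi-\max w\ge\kappa:=\alpha^N\Delta/2.$$

By (4), both $D(w)$ and $D(1-w)$ are at least $\delta\kappa$. Both $D(w^\circ)$ and $D(1-w^\circ)$ are at least $-1$. By concavity, $(w+\delta\kappa w^\circ)/(1+\delta\kappa)$ is feasible in (3). Since $E(w^\circ)=0$, we conclude that
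$$E(w)\ge(1+\delta\kappa)P^*.$$
As $P^*>0$ and $\kappa$ does not depend on the tree or the design, the theorem follows. ∎
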